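# Adam Binarizes Transformers from Small Initialization: Condensation onto Memories and a Sharp Threshold for Rank Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Condensation and rank collapse in transformers are observed under Adam, but their theory concerns gradient flow. We determine the initial dynamics of Adam itself as the initialization scale $\varepsilon$ tends to zero. The analysis covers softmax transformers of any depth and width, multi-class cross-entropy, and almost every dataset, with no assumption on the trajectory. If Adam's stability constant $\xi$ is small enough, the network binarizes: on a time interval independent of $\varepsilon$, the parameters converge to a ray $ts$ with $s\in\{\pm1\}^N$. The neurons condense onto stable states of associative memories built from the data. Key-query collapse has a sharp threshold $\xi\asymp\varepsilon^k$, where $k=4$ for the one-layer model of Chen and Luo and $k=7$ for deep residual transformers. Just above the threshold there are two stages, and the second is a rank-one collapse. Below it there are no stages, and the key-query matrices can have full rank however large the spectral gap is.

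## 1 Introduction

Small initialization improves compositional generalization in transformers and the pretraining of language models [1, 2]. This benefit is attributed to condensation, the early alignment of many neurons along a few directions. Chen and Luo [3] asked whether such dynamics can be described independently of the task. For a one-layer binary classifier they identified two stages. The value and feed-forward matrices condense first, and the key and query matrices then collapse to rank one.

Their analysis assumes an alignment condition and a separation of dynamics. It also concerns gradient flow, whereas their experiments use AdamW. The difference matters because stages in gradient flow come from the different sizes of the gradients of different matrices, and Adam is designed to remove such differences. What, then, does small initialization do under the optimizer that is actually used?

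We show that it selects a vertex of a cube. Near the origin, Adam follows a sign flow that stops switching in finite time, and the network then grows along the resulting sign vector. Singular vectors govern a matrix only when its gradient starts below Adam's stability constant $\xi$.

Our contributions are as follows.

1. **Binarization dynamics.** The effective dynamics almost surely settles on a strictly stable sign vector (Theorem 1). Discrete-time Adam on the exact loss follows this vector until a coordinate of the gradient vanishes (Theorem 2).
2. **Condensation mechanism.** Neurons condense onto the memories of explicit matrices. Every memory has positive probability, so a wide module has rank one exactly when its memory is unique up to sign (Corollary 1).
3. **Key-query threshold.** The two stages and the rank-one collapse appear when $\xi$ crosses $\varepsilon^4$ in the one-layer model, and $\varepsilon^7$ at any depth in the residual model (Theorems 3 and 4).
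4. **Macroscopic separation.** On an open set of datasets, crossing the threshold changes the trained query matrix from a nearly uniform random sign matrix to a rank-one sign matrix (Theorem 5).

## 2 Related Works

**Small initialization.** Condensation in fully connected networks was studied in [4], and the first saddle escape of deep linear networks in [5]. For transformers, [6] proves gradual rank increase with diagonal weights, [7] relates stages to invariant manifolds, and [8] computes leading terms of early gradient descent. The two-stage picture of [3] is developed for Markov data in [9]. All these analyses use Euclidean gradient dynamics.

**Adam and sign descent.** The approximation of Adam by sign descent is well known [10, 11], as is its connection with Frank–Wolfe methods on a cube [12]. Late in training, Adam favors the $\ell_2$ margin when the stability constant is kept [13], and the $\ell_\infty$ margin when it is omitted [14, 15]. These results do not describe the escape from small initialization. The closest work is [16], which finds sign alignment of queries and keys under sign descent, for one attention layer on a sparse signal-plus-noise task with two tokens. To our knowledge, no earlier result gives a task-independent description under Adam.

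**Sign flows.** Our effective dynamics is a triangular system of continuous-time fictitious plays in potential games [17]. For regular games, almost every trajectory converges to a pure equilibrium [18]. Duplicate and inactive neurons make the games of a transformer degenerate, so that result does not apply. We borrow the volume argument of [18, 19], and replace regularity by an asymptotic analysis inspired by the characteristic exponents of [20].

## 3 Preliminaries

### 3.1 Basic Notations

We write $|\cdot|$ for the maximum norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}0=0$. A sign vector has entries $\pm1$. Positive constants $C,\kappa$ may change between lines, and $a\ll b$ means $a/b\to0$.

### 3.2 Classification Task and Optimizer

The data are sequences $X_i\in\mathbb R^{S\times d}$, $S\ge2$, with labels $y_i$ and positive weights $\mu_i$ summing to one, for $i\in[n]$. The risk is $\mathcal L=\sum_i\mu_i\ell_i$. The loss is cross-entropy on $d_v\ge2$ logits, or the exponential or logistic loss with $d_v=1$ and $y_i=\pm1$.

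Let $\rho_i$ be the negative gradient of the loss at zero output. For cross-entropy, $\rho_i=e_{y_i}-\mathbf 1/d_v$. Let $x_i$, $\bar x_i$ and $C_i$ be the last token, the mean and the empirical covariance of the tokens of $X_i$. Define
$$
G=\sum_i\mu_ix_i\rho_i^\top,\qquad \bar G=\sum_i\mu_i\bar x_i\rho_i^\top,\qquad \mathcal T(M)=\sum_i\mu_ix_i(C_iM\rho_i)^\top .
$$

At step $j$, let $\hat g_j$ be the average gradient over $n_b$ independent samples from $\mu$, where $n_b=\infty$ means the full batch. Adam with bias correction [21] is
$$
\theta_{j+1}=\theta_j-\eta\frac{\hat m_j}{\sqrt{\hat v_j}+\xi},\qquad
\hat m_j=\frac{\sum_{l=0}^j\beta_1^l\hat g_{j-l}}{\sum_{l=0}^j\beta_1^l},\qquad
\hat v_j=\frac{\sum_{l=0}^j\beta_2^l\hat g_{j-l}^2}{\sum_{l=0}^j\beta_2^l}.
$$
Here $\beta_1\ge0$, $\beta_1^2<\beta_2<1$, $\xi\ge0$, and $0/0=0$. Let $\theta(t)$ be the linear interpolation with $\theta(j\eta)=\theta_j$.

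We initialize at $\theta_0=\varepsilon\bar\theta$, with $\bar\theta\in\mathbb R^N$ standard Gaussian. The data, the architecture and $\beta_1,\beta_2$ are fixed. All limits are taken as
$$
\varepsilon\to0,\qquad \eta/\varepsilon\to0,\qquad n_b\to\infty,
$$
at arbitrary relative rates, and $\xi$ may depend on $\varepsilon$. Convergence is meant for almost every $\bar\theta$, in probability over the minibatches.

### 3.3 Memories and Rank Collapse

**Definition 1 (Memory).** A *memory* of a matrix $F$ is a pair of sign vectors $(a,b)$ with $a=\operatorname{sgn}(Fb)$ and $b=\operatorname{sgn}(F^\top a)$.

Memories are the strict local maxima of $a^\top Fb$ under single sign flips. They are the stable states of Kosko's bidirectional associative memory [22].

**Definition 2 (Rank collapse, after [3]).** A family of matrices $M$ has *rank-$q$ collapse* if $M/\|M\|_{\mathrm F}$ converges to a matrix of rank at most $q$.

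## 4 Theoretical Results

### 4.1 Problem Formulation

The activation $\sigma$ is real analytic with $\sigma(0)=0$ and $\sigma'(0)>0$, as are tanh, GELU and SiLU. All widths are arbitrary, and all matrices are trained.

**Definition 3 (Model I: one layer).** The output is the last row of
$$
\sigma\Big(\operatorname{softmax}\big(XW_QW_K^\top X^\top/\sqrt{d_k}\big)XW_VW^{[1]}\Big)W^{[2]} .
$$
This is the model of [3], with any number of outputs.

**Definition 4 (Model II: deep residual).** Let $\mathcal N(h)=h/\sqrt{\nu+\|h\|_2^2/d_m}$ act on rows, where $d_m$ is the width and $\nu>0$ is fixed. Start from $H=XW_E$. Each of any number of layers applies
$$
H\leftarrow H+\sum_{\text{heads}}\operatorname{softmax}\big(\mathcal N(H)W_QW_K^\top\mathcal N(H)^\top/\sqrt{d_k}\big)\mathcal N(H)W_VW_O,
$$
$$
H\leftarrow H+\sigma\big(\mathcal N(H)W^{[1]}\big)W^{[2]},
$$
with a causal mask and separate matrices for each head and layer. The output is the last row of $\mathcal N(H)W_U$. One may also take $\mathcal N$ to be the identity.

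We group the matrices into *modules*, and the modules into *levels* $\theta^1,\theta^2,\dots$

| Model | Level $r$ | Module | Leading term | $k_r$ |
|---|---|---|---|---|
| I | 1 | $W_V,W^{[1]},W^{[2]}$ | $\langle\bar G,\ W_VW^{[1]}W^{[2]}\rangle$ | 2 |
| I | 2 | $W_Q,W_K$ | $\langle\mathcal T(W_VW^{[1]}W^{[2]}),\ W_QW_K^\top\rangle$ | 4 |
| II | 1 | $W_E,W_U$ | $\langle G,\ W_EW_U\rangle$ | 1 |
| II | 2 | $W_V,W_O$ of a head | $\langle W_E^\top\bar GW_U^\top,\ W_VW_O\rangle$ | 3 |
| II | 2 | $W^{[1]},W^{[2]}$ of a layer | $\langle W_E^\top GW_U^\top,\ W^{[1]}W^{[2]}\rangle$ | 3 |
| II | 3 | $W_Q,W_K$ of a head | $\langle W_E^\top\mathcal T(W_EW_VW_OW_U)W_E,\ W_QW_K^\top\rangle$ | 7 |

Each leading term carries a positive constant, determined by $\nu$, $\sigma'(0)$ and $d_k$, which we leave implicit.

Every module except the first is *bilinear*: its term is $\langle F,AB^\top\rangle=\sum_ja_j^\top Fb_j$, where $F$ depends only on lower levels. We call $F$ the *drive*, and the pair of columns $(a_j,b_j)$ a *neuron*.

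Let $P_r$ be the sum of the terms of level $r$. For a coordinate $\alpha$ of that level, put $k_\alpha=k_r$ and $g_\alpha=\partial_\alpha P_r=\sum_i\mu_ig_{\alpha,i}$. The polynomial $g_\alpha$ is homogeneous of degree $k_\alpha$. It involves neither higher levels nor $\theta_\alpha$ itself.

**Proposition 1 (Effective gradients).** For $\alpha$ in level $r$, uniformly on bounded sets,
$$
-\partial_\alpha\ell_i(\theta)=g_{\alpha,i}(\theta)+O\big(|\theta|^{k_r}|\theta^r|\big).
$$

The only condition on the data excludes accidental cancellations.

**Definition 5 (Generic data).** The data are *generic* if, for every $\alpha$ and every sign vector $s$, the equality $g_\alpha(s)=0$ holds only when each $g_{\alpha,i}(s)$ vanishes identically as a polynomial in $X_i$.

For any labels and weights, almost all inputs are generic. Any fixed corpus $(X_i^0,y_i)$, including one with one-hot tokens, is also generic for almost every weighting and almost every common positional term in $X_i=X_i^0+X_{\rm pos}$. In both cases the exceptions lie in the zero sets of finitely many nonzero polynomials.

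### 4.2 Binarization Dynamics

The effective dynamics is the sign flow
$$
\dot\Theta_\alpha=\operatorname{sgn}g_\alpha(\Theta),\qquad\Theta(0)=\bar\theta. \tag{1}
$$
A solution is a locally Lipschitz curve that satisfies the $\alpha$th equation at almost every time when $g_\alpha(\Theta)\ne0$.

**Theorem 1 (Binarization in finite time).** Consider either model with generic data. For almost every $\bar\theta$, equation (1) has a unique solution, and this solution has finitely many linear pieces. On the last piece,
$$
\Theta(t)=ts+c,\qquad s\in\{\pm1\}^N,\qquad s_\alpha g_\alpha(s)>0\quad\text{for every }\alpha .
$$

**Proof sketch.** Full details are in Appendix A.2.

*(1) No sliding.* Since $g_\alpha$ does not involve $\theta_\alpha$, the flow preserves volume. Almost every trajectory therefore crosses the switching surfaces transversally.

*(2) No endless switching.* Using resolution of singularities, we compare the trajectory with other motions of speed at most one. If a set of coordinates switches forever, their gradients must eventually vanish identically, which contradicts (1).

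*(3) Strictness.* A tie at $s$ would impose a linear condition on the offset $c$, which has a density.

We call $s=s(\bar\theta)$ the *terminal vertex*. From now on, drives are evaluated at $s$ unless stated otherwise.

### 4.3 Condensation Dynamics

Define
$$
T^*(s)=\sup\{t:\ s_\alpha\,\partial_\alpha\mathcal L(t's)<0\ \text{ for all }\alpha\text{ and all }0<t'\le t\}.
$$
This time is positive by Proposition 1 and Theorem 1, and it does not depend on $\varepsilon$.

**Theorem 2 (Adam binarizes the transformer).** Let the data be generic. Suppose $\xi\ll\varepsilon^4$ in Model I, or $\xi\ll\varepsilon^7$ in Model II. For every $t_1<T^*(s)$,
$$
\sup_{0\le t\le t_1}\frac{|\theta(t)-\varepsilon\Theta(t/\varepsilon)|}{\varepsilon+t}\longrightarrow0. \tag{2}
$$
In particular, $\theta(t)/t\to s$ whenever $\varepsilon\ll t\le t_1$.

If only $\xi\ll\varepsilon^{k_r}$, then (2) holds for the levels up to $r$, with $t_1$ replaced by some $t_0>0$ that depends only on the data and the architecture.

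Thus every matrix, including $W_Q$ and $W_K$, moves at the same speed from the start. The loss decreases strictly along the ray, by an amount independent of $\varepsilon$.

**Corollary 1 (Condensation onto memories).** The terminal vertex has the following structure.

1. In a bilinear module, condition on the initialization of the lower levels. The neurons are then independent and identically distributed memories of the drive, and every memory has positive probability.
2. As the number of neurons grows, the rank of the module's first matrix becomes $\dim\operatorname{span}\{a:(a,b)\text{ is a memory}\}$ almost surely. This equals one exactly when the memory is unique up to sign.
3. If $G$ has $m$ memories, every module of Model II has at most $4^m$ distinct neurons, whatever the widths and the depth.
4. In Model I with $d_v=1$, the matrices $W_V$ and $W^{[1]}$ have rank one, and the columns of $W_V$ are $\pm\operatorname{sgn}\bar G$.

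In the setting of item 4, gradient flow condenses along $\bar G$ itself [3]. Both proofs are in Appendix A.3.

### 4.4 Key-Query Dynamics

A level whose gradients start below $\xi$ behaves differently.

**Theorem 3 (Two stages above the threshold).** Let the data be generic, let level $r$ be bilinear, and put $k=k_r$. Suppose
$$
\varepsilon^{k_r}\ll\xi\ll\varepsilon^{k_{r-1}},\qquad\text{where }k_0=0,
$$
and set $t_\xi=\xi^{1/k}\gg\varepsilon$. For each module $(A,B)$ of this level, with drive $F$ and initial value $\varepsilon(\bar A,\bar B)$,
$$
\frac1\varepsilon\begin{pmatrix}A(ut_\xi)\\B(ut_\xi)\end{pmatrix}\longrightarrow
\exp\left(\frac{u^k}{k}\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}\right)\begin{pmatrix}\bar A\\\bar B\end{pmatrix}, \tag{3}
$$
locally uniformly in $u\ge0$. This gives two stages.

1. For $\varepsilon\ll t\ll t_\xi$, the lower levels have binarized, while level $r$ has moved by $o(\varepsilon)$.
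2. As $u\to\infty$, both blocks of the limit in (3) have rank-$q$ collapse, where $q$ is the multiplicity of the largest singular value of $F$. For key-query modules, $q=1$ for almost all inputs.

Theorems 2 and 3 locate the key-query threshold at $\varepsilon^4$ in Model I and at $\varepsilon^7$ in Model II. Model II has two further thresholds: $\varepsilon^3$ for the value and feed-forward matrices, and $\varepsilon$ for the embeddings. Up to a time change, (3) is the linear key-query system of [3]. Here it is derived without assuming that the outer parameters are stationary, and in fact they are not.

For a class of drives, the collapse provably persists until the weights have order one.

**Theorem 4 (Persistence of the collapse).** In Theorem 3, let $r$ be the key-query level and $n_b=\infty$. Suppose the drive of a head satisfies $\operatorname{sgn}F=ab^\top$ for sign vectors $a,b$. Then there are a sign vector $w$ and a time $t_0>0$, the latter independent of $\bar\theta$, such that uniformly on $[0,t_0]$,
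$$
W_Q(t)\to t\,aw^\top,\qquad W_K(t)\to t\,bw^\top .
$$

Appendix A.4 proves these theorems and the next one.

## 5 A Solvable Family of Datasets

Both behaviors occur on the same data, in the model studied in [3].

**Theorem 5 (Rank one against full rank).** Consider Model I with $d_v=1$, $n=d$, $S=2$, uniform weights, arbitrary labels and the full batch. Fix $\lambda_1>\dots>\lambda_d>0$ and $\delta>0$. There is a nonempty open set of inputs on which the key-query drive is a positive multiple of a matrix within $\delta$ of $\operatorname{diag}(\lambda)$. For generic data in this set and every sufficiently small fixed $t>0$:

1. If $\xi\ll\varepsilon^4$, then $W_Q(t)/t$ converges to a sign matrix whose law is within $\delta$, in total variation, of the uniform law on $\{\pm1\}^{d\times d_k}$.
2. If $\varepsilon^4\ll\xi\ll\varepsilon^2$, then $W_Q(t)/t$ converges to a sign matrix of rank one.

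A uniform $d\times d$ sign matrix is invertible with probability tending to one as $d\to\infty$ [23]. The ratio $\lambda_1/\lambda_2$ is arbitrary, so below the threshold no spectral gap forces rank collapse.

## 6 Discussion

### 6.1 Conclusion

Under Adam, condensation and rank collapse have different causes. Condensation comes from a sign flow that selects among finitely many memories, and it needs no separation of time scales. The delayed collapse onto a top singular vector comes from the stability constant. Reducing the initialization scale at fixed $\xi$ pushes the key-query matrices across their threshold first. This gives a testable prediction: lowering $\xi$ enough should remove their initial dormancy.

### 6.2 Limitations

The results are asymptotic at fixed architecture and data, with small steps and large batches, and we report no experiments. They describe the first phase of training and say nothing after $T^*(s)$. Normalization has a fixed positive $\nu$, and there are no biases or trainable gains. Theorem 3 treats the first level whose threshold is exceeded. Its collapse occurs while the weights are still small, and persistence to weights of order one is proved only under the sign condition of Theorem 4.

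## A Theory Details

### A.1 Proof for Proposition 1

Fix a sample and suppress its index and the positive constants.

In Model II, the stream is $XW_E+O(|\theta|^3)$ at every depth. Each sublayer has Jacobian $I+O(|\theta|^2)$, and the last row of each attention matrix is $\mathbf 1^\top/S+O(|\theta|^4)$. Hence the negative gradient of $\ell$ with respect to row $p$ of the stream, at any depth, is
$$
\delta_p=\mathbf 1_{p=S}\,W_U\rho+O(|\theta|^2).
$$
Together with $\sigma(z)=\sigma'(0)z+O(z^2)$, the chain rule gives the terms of levels 1 and 2, with errors $O(|\theta|^{k_r+1})$.

For a head, let $h_p$ be its normalized inputs, $o_p=(W_VW_O)^\top h_p$ its values, and $\pi_{pq}$ its attention weights. Then
$$
-\frac{\partial\ell}{\partial(W_QW_K^\top)}=\sum_{p,q}\pi_{pq}\Big\langle\delta_p,\ o_q-\sum_{q'}\pi_{pq'}o_{q'}\Big\rangle h_ph_q^\top .
$$
Only $p=S$ contributes in degree six. Its contribution is $W_E^\top x(CM\rho)^\top W_E$, where $M=W_EW_VW_OW_U$.

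In Model I, the output is $\bar x^\top M+O(|\theta|^4)$ with $M=W_VW^{[1]}W^{[2]}$, which gives level 1. The same softmax formula gives $x(CM\rho)^\top+O(|\theta|^4)$ for level 2. So in both models, with $k$ the key-query degree,
$$
\hat F(\theta):=-\frac{\partial\mathcal L}{\partial(W_QW_K^\top)}=F(\theta)+O(|\theta|^k). \tag{4}
$$

In every case, the remainder $-\partial_\alpha\ell-g_{\alpha}$ is analytic and $O(|\theta|^{k_r+1})$, so its derivative is $O(|\theta|^{k_r})$. It also vanishes when $\theta^r=0$. The mean value theorem gives the stated bound. ∎

### A.2 Theory Details for Binarization

#### A.2.1 Almost every trajectory is transversal

**Lemma 1.** Let $g_1,\dots,g_N$ be nonzero polynomials with $\partial_\alpha g_\alpha=0$. For almost every initial point, (1) has a unique solution on $[0,\infty)$, and each $g_\alpha(\Theta(t))$ has finitely many zeros in every bounded interval. On this set of initial points, the time-$t$ map is injective and preserves Lebesgue measure.

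*Proof.* Consider the distinct irreducible factors $h$ of $\prod_\alpha g_\alpha$. Let $Z$ be the union of the sets $\{h=h'=0\}$ for distinct factors, and of the sets $\{h=\partial_sh=0\}$ for sign vectors $s$ with directional derivative $\partial_sh\not\equiv0$. Each pair of polynomials is coprime, so $\dim Z\le N-2$.

Near a point where no factor vanishes, the flow is a translation. At any other point $p\notin Z$, exactly one factor $h$ vanishes. Put $I=\{\alpha:h\text{ divides }g_\alpha\}$. Near $p$, the coordinates outside $I$ have constant velocities $s_\alpha$. Since $\partial_\alpha g_\alpha=0$, the factor $h$ does not involve $\theta_I$. Thus every solution near $p$ satisfies $\frac{d}{dt}h=\partial_sh$, however $s$ is completed on $I$.

Call $p$ *transversal* if $\partial_sh\not\equiv0$, in which case $\partial_sh(p)\ne0$. The signs of the $g_\alpha$, $\alpha\in I$, are determined near $p$ by the sign of $h$. So solutions are locally unique in both time directions, and the local flow has the form
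$$
(\theta_{I^c},\theta_I)\mapsto\big(\theta_{I^c}+ts_{I^c},\ \theta_I+\psi_t(\theta_{I^c})\big)
$$
with $\psi_t$ continuous. By Fubini's theorem it preserves measure.

We obtain an injective, measure-preserving local flow on the open set $U$ of points that are transversal or lie on no surface. A solution cannot leave $U$ at a point $p\notin Z$. Indeed, near such a point $h$ is constant along solutions, and $\{h=0\}$ does not meet $U$.

Consider initial points in a fixed ball whose exit time from $U$ lies in $[\delta,T]$. Just before exiting, each spends time $\delta$ within distance $\delta$ of $Z$. On bounded sets this neighborhood has volume $O(\delta^2)$ [24]. By Fubini's theorem and measure preservation, these initial points have measure $O(T\delta)$. Letting $\delta\to0$ shows that almost every solution stays in $U$ forever. ∎

#### A.2.2 No endless switching

**Proposition 2.** Let $P(t,z)$ be a polynomial on $\mathbb R\times\mathbb R^m$. Let $z(t)$ be a Lipschitz path, defined for large $t$, with
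$$
|\dot z_\alpha|\le1,\qquad \dot z_\alpha\,\partial_\alpha P=|\partial_\alpha P|\quad\text{almost everywhere}.
$$
If none of the functions $t\pm z_\alpha(t)$ is eventually constant, then $\nabla_zP(t,z(t))=0$ for all large $t$.

We use semialgebraic choice, cell decomposition, and the following two facts.

**(U) Uniformization and normal crossings** [25, Theorem 0.1 and §4]. A compact semialgebraic set is the image of a compact real analytic manifold under an analytic map. An analytic function on such a manifold, not identically zero on any component, becomes locally a monomial times a nonvanishing function after a further proper analytic surjection. Its factors then have the same form.

**(P) Preparation** [26]. Given finitely many semialgebraic functions $\phi(w,v)$, with $v\in\mathbb R$, there are a constant $C$ and finitely many semialgebraic *centers* $c_j(w)$ with the following property. If $\delta=\min_j|v-c_j(w)|>0$, then on $[v-\delta/2,v+\delta/2]$ each $\phi(w,\cdot)$ is identically zero, or has constant sign and varies by a factor of at most $C$.

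The preparation theorem writes $\phi$ piecewise as $A(w)|v-c(w)|^\lambda$ times a factor in $(1/2,3/2)$. Statement (P) follows by taking these functions $c$ and the walls of a cell decomposition as centers.

*Proof of Proposition 2.* Denote the functions $t\pm z_\alpha$ by $n_1,\dots,n_{2m}$. Along the path, $n_l$ is nondecreasing and stays strictly below its limit $N_l\le\infty$. Put
$$
d_0=\frac1t,\qquad d_l=\begin{cases}N_l-n_l,&N_l<\infty,\\1/n_l,&N_l=\infty.\end{cases}
$$
Let $\Omega=\{(t,z):0<d_l\le1\text{ for all }l\}$, restricted to $t\ge t_*$ for a large $t_*$ when needed. Then $|z|\le Ct$ on $\Omega$. The path eventually lies in the interior of $\Omega$, and all $d_l\to0$ along it.

At a point of $\Omega$, define for $u\in\mathbb R^m$
$$
\|u\|=\max_{l\ge1}|\partial_u\log d_l|,\qquad\Gamma=\max_{\|u\|\le1}\langle\nabla_zP,u\rangle .
$$
The function $\Gamma$ is continuous and semialgebraic, and it vanishes exactly where $\nabla_zP$ does.

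A *comparison function* is $f=P-c(t)$ with $c$ semialgebraic, hence analytic and polynomially bounded for large $t$. Put $Df=t(\partial_tf+\|\nabla_zP\|_1)$, so that $t\frac{d}{dt}f=Df$ along the path.

Call a tangent vector $V$ *admissible* if $V\log t>0$ and $V\log d_l\le0$ for all $l\ge1$. Then $Vn_l\ge0$ for all $l$, so $V$ is a positive multiple of some $(1,v)$ with $|v|\le1$. Therefore
$$
Vf\le(V\log t)\,Df. \tag{5}
$$

**Step 1: a differential inequality.** Fix a comparison function $f$, and an integer $M$ for which $t^{-M}f$ is bounded on $\Omega$. Apply (U) to the closure of the image of $\Omega$ under
$$
(d_0,\dots,d_{2m},\ z/t,\ t^{-M}f),
$$
and to the product $t^{-M}f\prod_ld_l$. Discard the components on which this product vanishes identically, since they cover no point of $\Omega\cap\{f\ne0\}$.

Cover the compact set where all $d_l$ vanish by finitely many small charts centered on it. Every point of $\Omega$ with $f\ne0$ and $\max_l d_l$ small then has a preimage $x$ in one of these charts, where $|x|<1$ and
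$$
d_l=x^{b_l}\cdot\text{unit},\qquad f=x^e\cdot\text{unit}.
$$
Each $b_l$ is a nonzero vector of nonnegative integers, and $e$ is an integer vector. The logarithms of the absolute values of the units are bounded in $C^1$. Near this preimage, $(t,z)$ is an analytic function of $x$ with values in $\Omega$. So tangent vectors push forward, and (5) applies to them.

Let $\mathcal E=-\sum_jx_j\partial_j$. If the charts are small, then $-C\le\mathcal E\log d_l\le-1/2$ for all $l\ge0$, and $|\mathcal Ef|\le C|f|$. Hence $\mathcal E+\frac12(0,u)$ is admissible whenever $\|u\|\le1$. By (5),
$$
Df\ge\kappa\Gamma-C|f|\qquad\text{when }\max_ld_l\text{ is small}. \tag{6}
$$
This extends to points with $f=0$. It holds by continuity on the closure of $\{f\ne0\}$, and both sides vanish in the interior of $\{f=0\}$.

**Step 2: power-law asymptotics.** We claim that along the path
$$
f=0\ \text{ eventually},\qquad\text{or}\qquad f=(A+o(1))\,t^\beta\ \text{ with }A\ne0,\ \beta\in\mathbb Q. \tag{7}
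$$

By (6) and Grönwall's inequality, each of the properties $f\ge0$ and $f>0$ persists once it holds. So $f$ has an eventual sign $\varsigma$, and we may assume $\varsigma\ne0$. Put $\tau=\log t$ and $H=\varsigma\log|f|$. Then $H':=dH/d\tau=Df/|f|\ge-C$.

For each coordinate that occurs in the monomials, set $y_j=-\log|x_j|\in(0,\infty)$. With $a=b_0$ and $h=-\varsigma e$,
$$
\tau=\langle a,y\rangle+O(1),\qquad H=\langle h,y\rangle+O(1).
$$
Let $V_j=-x_j\partial_j+C_1|x_j|\mathcal E$. For large $C_1$ we have $V_j\log d_l\le-b_{lj}-|x_j|$ for all $l\ge0$, so $V_j$ is admissible. Moreover,
$$
a_j+|x_j|\le V_j\tau\le a_j+C|x_j|,\qquad V_jH=h_j+O(|x_j|).
$$
Inequality (5) reads $V_jH\le(V_j\tau)H'$, and it gives
$$
H'\ge\frac{h_j}{a_j}-Ce^{-y_j}\quad\text{if }a_j>0,\qquad\qquad H'\ge\kappa e^{y_j}-C\quad\text{if }a_j=0<h_j. \tag{8}
$$

List the ratios $h_j/a_j$ with $a_j>0$, over all charts, as $\gamma_1<\dots<\gamma_q$. Choose $\gamma_0<\gamma_1$ with $H'\ge\gamma_0+1$, and put
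$$
H_i=H-\gamma_i\tau=\sum_j(h_j-\gamma_ia_j)y_j+O(1).
$$
If $H_i$ exceeds a large constant $K$, some $j$ has $h_j>\gamma_ia_j$ and $y_j\ge\kappa H_i$. Then (8) yields
$$
H'\ge\gamma_{i+1}-Ce^{-\kappa H_i}\quad\text{if }i<q,\qquad\qquad H'\ge\kappa e^{\kappa H_q}-C\quad\text{if }i=q. \tag{9}
$$
For large $K$, it follows that $H_i'\ge\kappa$ whenever $H_i\ge K$. So each $H_i$ either stays below $K$ eventually, or grows at least linearly.

The function $H_0$ grows linearly. The function $H_q$ does not, because (9) would make it blow up in finite time. Hence for some $i$ we eventually have $H_i\ge\kappa\tau$ and $H_{i+1}\le K$. By (9), $H_{i+1}'\ge-Ce^{-\kappa\tau}$. Thus $H_{i+1}$ has a finite limit, which proves (7).

**Step 3: a gradient inequality.** We claim that there are finitely many semialgebraic functions $c_j(t)$ with
$$
\Gamma\ge\kappa\min_j|P-c_j(t)|\qquad\text{on }\Omega. \tag{10}
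$$

Let $\Omega'$ be the image of $\Omega$ under $(t,P)$. For $(t,v)\in\Omega'$, let $\underline\Gamma(t,v)$ be the infimum of $\Gamma$ over the fiber. Apply (P) to $\underline\Gamma$, extended by zero, and to the indicator of $\Omega'$. This defines the $c_j$.

Take $p=(t,z)\in\Omega$ with $\delta=\min_j|P(p)-c_j(t)|>0$. Let $J$ be the interval of length $\delta$ centered at $P(p)$. Then $\{t\}\times J\subset\Omega'$, and $\underline\Gamma(t,\cdot)\le C\Gamma(p)$ on $J$.

For $(t,v)\in\Omega'$ and $\lambda>0$, choose semialgebraically a point $\tilde z(t,\lambda,v)$ of the fiber at which $\Gamma\le\underline\Gamma+\lambda$. It is $C^1$ in $v$ except at finitely many points. Apply (P) again, with $w=(t,\lambda)$, to the indicator of the $C^1$ locus and to the functions $d_l(t,\tilde z)$ and $\partial_v\log d_l(t,\tilde z)$, extended by zero.

The number of new centers is bounded. So $J$ contains an interval of length $\kappa\delta$ on which $\tilde z$ is $C^1$, each $\log d_l$ varies by at most $C$, and each $\partial_v\log d_l$ has constant sign and comparable size. On this interval $\|\partial_v\tilde z\|\le C/\delta$. Differentiating $P(t,\tilde z)=v$ gives
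$$
1\le\Gamma(t,\tilde z)\,\|\partial_v\tilde z\|\le C\big(\Gamma(p)+\lambda\big)/\delta .
$$
The constants do not depend on $p$ or $\lambda$. Letting $\lambda\to0$ proves (10).

**Step 4: conclusion.** If some $P-c_j$ vanishes eventually along the path, then (6) gives $\Gamma=0$ eventually, as required.

Otherwise (7) gives $P-c_j\sim A_jt^{\beta_j}$ for every $j$. Let $j_0$ have the smallest exponent $\beta$. By (10), $\Gamma\ge\kappa t^\beta$. The comparison function $f=P-c_{j_0}-A_{j_0}t^\beta$ is $o(t^\beta)$ along the path, so (6) gives $t\frac{d}{dt}f\ge\kappa t^\beta$. Integrating over $[t,2t]$ contradicts $f=o(t^\beta)$. ∎

#### A.2.3 Proof for Theorem 1

Call a sign vector $u\in\{\pm1\}^{d_v}$ *informative* if it is nonconstant or $d_v=1$. For such $u$ we have $\rho_i^\top u\ne0$ for all $i$. All entries of $\rho_i$ are nonzero as well. Finally, $w^\top C_iw'$ is a nonzero polynomial in $X_i$ whenever $w,w'\ne0$.

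Consider the vertex at which all rows of the output matrix equal one informative vector and all other entries are $1$. There every $g_{\alpha,i}$ is a nonzero polynomial in $X_i$. By genericity no $g_\alpha$ is the zero polynomial, so Lemma 1 applies.

**Finitely many switches.** Suppose the levels below $r$ eventually have constant velocity. Let $z$ consist of the coordinates of level $r$ that do not. Substitute the eventual affine expressions of the other coordinates into $P_r$. If $z$ is nonempty, Proposition 2 shows that its gradients eventually vanish, contradicting Lemma 1.

By induction, $\Theta(t)=ts+c$ for large $t$. Then $s_\alpha g_\alpha(ts+c)>0$ for large $t$, so $s_\alpha g_\alpha(s)\ge0$.

On the event that the terminal vertex is $s$ and the last switch precedes an integer $T$, we have $c=\Theta(T)-Ts$. By Lemma 1, $c$ therefore avoids any given null set almost surely.

**Strictness for level 1 of Model I.** At $s$, let $a_j$ be the columns of $W_V$ and $u_l$ the rows of $W^{[2]}$. Each $u_l$ is informative, since it is the sign of a combination of the $\rho_i$, whose entries sum to zero when $d_v\ge2$.

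Genericity gives $a_j^\top\bar Gu_l\ne0$, and hence $W^{[1]}_{jl}\,a_j^\top\bar Gu_l>0$. Put $z_j=\sum_lW^{[1]}_{jl}u_l$ and $w_l=\sum_jW^{[1]}_{jl}a_j$. Then $a_j^\top\bar Gz_j>0$ and $w_l^\top\bar Gu_l>0$. So $\rho_i^\top z_j\ne0$ for some $i$, and $w_l\ne0$. By genericity, the remaining gradients $\bar Gz_j$ and $\bar G^\top w_l$ have no zero entry.

**Strictness for bilinear levels.** We use induction on the level. Let $\Pi$ be the orthogonal projection onto the span of the $\rho_i$. Write the drive as $F=L^\top\Sigma R$, where $\Sigma$ is $G$, $\bar G$ or $\mathcal T(M)$. In Model I take $(L,R)=(I,I)$. In the three levels of Model II take
$$
(L,R)=(I,\Pi),\qquad(W_E,\Pi W_U^\top),\qquad(W_E,W_E).
$$
Strictness of the lower levels gives $\Pi u\ne0$ for each row $u$ of $W_U$. For a key-query module it also gives $\langle\bar G,M\rangle>0$, so $M\rho_i\ne0$ for some $i$. The contribution of each sample to a gradient is a product of linear and covariance forms in $X_i$. Genericity therefore yields, for sign vectors $a,b$:
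$$
\text{an entry of }Fb\text{ vanishes}\ \Rightarrow\ Rb=0,\qquad
\text{an entry of }F^\top a\text{ vanishes}\ \Rightarrow\ La=0. \tag{11}
$$
Since $R\ne0$, this also shows $F\ne0$.

A terminal neuron satisfies $a^\top Fb=\|Fb\|_1=\|F^\top a\|_1$. If it is not strict, (11) makes this number zero, and then $La=0$ and $Rb=0$. That is impossible when $L=I$.

In the remaining cases, the last linear piece has
$$
L(t)=tL+L_0,\quad R(t)=tR+R_0,\quad b(t)=tb+b_0,\quad\Sigma(t)=t^p\Sigma+O(t^{p-1}),
$$
with $p=0$ or $p=4$. Since $Rb=0$, we have $R(t)b(t)=O(t)$ and
$$
F(t)b(t)=t^{p+2}\big(Fb_0+L^\top\Sigma R_0b\big)+O(t^{p+1}).
$$
But $a=\operatorname{sgn}(F(t)b(t))$ and $La=0$, so
$$
\|F(t)b(t)\|_1=(L_0a)^\top\Sigma(t)R(t)b(t)=O(t^{p+1}).
$$
Hence $Fb_0+L^\top\Sigma R_0b=0$. As $F\ne0$, this puts $c$ in a proper subspace determined by $s$, which has probability zero. ∎

### A.3 Theory Details for Condensation

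Write $\theta_{j+1}=\theta_j+\eta u_j$ and $\tau_j=\varepsilon+j\eta$. By the Cauchy–Schwarz inequality,
$$
|u_j|\le\Lambda:=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2},\qquad\text{so}\qquad|\theta_j|\le\varepsilon|\bar\theta|+\Lambda j\eta\le C\tau_j .
$$

Let $\zeta_j$ be the $\ell_1$ distance between $\mu$ and the empirical weights of batch $j$. These variables are independent and identically distributed, with mean at most $\sqrt{n/n_b}$. By the maximal ergodic inequality,
$$
\omega:=\sup_j\frac1{j+1}\sum_{l\le j}\zeta_l\longrightarrow0\quad\text{in probability}.
$$
It therefore suffices to fix $\bar\theta$ and argue deterministically along sequences with $\omega\to0$.

Let $I$ be the set of coordinates in the levels up to $r$, where $\xi\ll\varepsilon^{k_r}$. With $\beta=\max(\beta_1,\beta_2)$, put
$$
e_j=\frac\eta\varepsilon+\frac\xi{\varepsilon^{k_r}}+\sum_{l\le j}\beta^l\zeta_{j-l}.
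$$
Then $\sum_{l\le j}\eta e_l=o(\tau_j)$, uniformly in $j$.

**Lemma 2.** Fix $\gamma>0$ and a bounded time interval. If $\alpha\in I$ and $|\partial_\alpha\mathcal L(\theta_j)|\ge\gamma\tau_j^{k_\alpha}$, then
$$
|u_{j,\alpha}+\operatorname{sgn}\partial_\alpha\mathcal L(\theta_j)|\le Ce_j .
$$

*Proof.* Write $k=k_\alpha$ and $D=\partial_\alpha\mathcal L(\theta_j)$. By Proposition 1 and analyticity, $\partial_\alpha\ell_i=O(|\theta|^k)$, with derivative $O(|\theta|^{k-1})$. Hence
$$
|\hat g_{j-l,\alpha}-D|\le C\tau_j^k\,(l\eta/\varepsilon+\zeta_{j-l}),\qquad|\hat g_{j-l,\alpha}|+|D|\le C\tau_j^k .
$$
The averaging weights are at most $\beta^l$, so $\hat m_{j,\alpha}=D+O(\tau_j^ke_j)$ and $\hat v_{j,\alpha}=D^2+O(\tau_j^{2k}e_j)$. Also $\xi\le\tau_j^ke_j$. This proves the claim when $e_j$ is small. Otherwise it follows from $|u_j|\le\Lambda$. ∎

#### A.3.1 Proof for Theorem 2

**The initial layer.** The curves $t\mapsto\theta(\varepsilon t)/\varepsilon$ are uniformly Lipschitz. Let $\tilde\Theta$ be a locally uniform subsequential limit. On a compact interval where $g_\alpha(\tilde\Theta)\ne0$, with $\alpha\in I$, Proposition 1 and Lemma 2 give $\dot{\tilde\Theta}_\alpha=\operatorname{sgn}g_\alpha(\tilde\Theta)$.

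The coordinates in $I$ form a closed subsystem, to which Lemma 1 applies. By uniqueness, $\theta_I(\varepsilon t)/\varepsilon\to\Theta_I(t)$ locally uniformly.

**The ray.** For $\alpha\in I$, the function
$$
\psi_\alpha(\tau,x)=-s_\alpha\,\tau^{-k_\alpha}\,\partial_\alpha\mathcal L(\tau x)
$$
extends continuously to $\tau=0$, with value $s_\alpha g_\alpha(x)$. If $I$ contains all coordinates, it is positive on $[0,t_1]\times\{s\}$. In general it is positive on
$$
[0,t_0]\times\{x:\ x_I=s_I,\ |x|\le2\Lambda\}
$$
for small $t_0$, and one $t_0$ works for all of the finitely many terminal vertices. In either case, $\psi_\alpha\ge\gamma>0$ on a $\delta$-neighborhood of the compact set.

Choose $T\ge|\bar\theta|/\Lambda$ after the last switch, so large that $|\Theta(t)/(1+t)-s|\le\delta/2$ for $t\ge T$. From time $\varepsilon T$ onward, as long as $|\theta_{j,I}/\tau_j-s_I|\le\delta$, Lemma 2 gives $|u_{j,I}-s_I|\le Ce_j$. Summing and using the first part,
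$$
|\theta_{j,I}-\varepsilon\Theta_I(j\eta/\varepsilon)|=o(\tau_j),
$$
uniformly up to and including the first step at which the condition fails. This bound implies the condition, so it never fails before the time horizon. ∎

#### A.3.2 Proof for Corollary 1

1. Strictness says that each terminal neuron is a memory. Given the lower levels, all neurons solve the same equation $\dot a=\operatorname{sgn}(F(t)b)$, $\dot b=\operatorname{sgn}(F(t)^\top a)$ from independent Gaussian initial values.

   Fix a memory $(a,b)$. Since $F(t)/t^{k_r-1}\to F$, there are a time $T$ and an open convex cone around $(a,b)$ in which the velocity equals $(a,b)$ for $t\ge T$. This cone is forward invariant. For large $K$, a neuron that starts within distance one of $K(a,b)$ lies in the cone at time $T$. This event has positive probability.

2. By item 1, every memory eventually appears as neurons are added. Two sign vectors are proportional only when they agree up to sign, and $a$ determines $b$.

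3. Group the coordinates of the residual stream by their level-1 memory. Coordinates in one group give identical rows, and identical columns, in every higher drive. Both vectors of a higher neuron are therefore constant on each of the at most $m$ groups.

4. Each column of the effective gradient of $W_V$ is a multiple of the vector $\bar G$, so $a_j=\pm\operatorname{sgn}\bar G$. Then $W^{[1]}_{jl}=\operatorname{sgn}(a_j^\top\bar G)\,W^{[2]}_l$, which has rank one. ∎

### A.4 Theory Details for Key-Query Dynamics

#### A.4.1 Proof for Theorem 3

Put $Z_j=\theta_j^r/\varepsilon$ and $h=\eta/t_\xi\to0$. Let $\mathcal A$ act on each module by the block matrix in (3). Fix $U$ and consider $jh\le U$, so that $|\theta_j|\le Ct_\xi$.

By Theorem 2, the lower levels equal $t_\xi(jh\,s+o(1))$ uniformly. Drives are homogeneous of degree $k-1$, so Proposition 1 gives
$$
-\hat g_j^r=\varepsilon t_\xi^{k-1}\Big[(jh)^{k-1}\mathcal AZ_j+\big(o(1)+O(\zeta_j)\big)|Z_j|\Big]. \tag{12}
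$$

Adam's denominator is at least $\xi=t_\xi^k$. Thus $|Z_{j+1}-Z_j|\le Ch\max_{l\le j}|Z_l|$, and $Z_j$ is bounded by Grönwall's inequality. On this level it follows that
$$
\sqrt{\hat v_j}\le C\varepsilon t_\xi^{k-1}=o(\xi).
$$
The main term in the bracket of (12) changes by $O(lh)$ over $l$ steps. Averaging it with the momentum weights gives
$$
Z_{j+1}=Z_j+h\Big[(jh)^{k-1}\mathcal AZ_j+o(1)+O\Big(\sum_{l\le j}\beta^l\zeta_{j-l}\Big)\Big].
$$
This is Euler's scheme for $Z'=u^{k-1}\mathcal AZ$, with errors that sum to $o(1)$. Grönwall's inequality proves (3), and item 1 follows.

The top eigenspace of the block matrix has dimension $q$. Almost surely the Gaussian initial matrix has a nonzero projection onto it, and this projection dominates as $u\to\infty$. Its two blocks have equal norm and rank at most $q$.

It remains to show $q=1$ for key-query modules and almost all inputs. Fix a vertex for which $J=\{i:M\rho_i\ne0\}$ is nonempty. In the notation of A.2.3,
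$$
F=\sum_{i\in J}\mu_i(L^\top x_i)(L^\top w_i)^\top,\qquad w_i=C_iM\rho_i .
$$
Taking the first $S-1$ tokens equal to $x_i+\Delta$ makes $w_i$ a fixed positive multiple of $\Delta\Delta^\top M\rho_i$. So the pairs $(x_i,w_i)$ range over a set with nonempty interior.

Let $p=\min(|J|,\operatorname{rank}L)$, which bounds the rank of $F$. Divide the characteristic polynomial of $FF^\top$ by a power of its variable to obtain degree $p$. The discriminant of the quotient is a polynomial in $(x_i,w_i)_{i\in J}$. It is nonzero when $F$ has $p$ distinct positive singular values, which occurs for suitable vectors. Hence it is a nonzero polynomial in the inputs. There are finitely many vertices, so $q=1$ for almost all inputs. ∎

#### A.4.2 Proof for Theorem 4

Adam commutes with sign changes of coordinates, so we may assume that $F$ has positive entries. By (4) and Theorem 2, for small $t_0$ all entries of $\hat F(\theta_j)$ are at least $\kappa t^{k-1}$ when $t=j\eta\in[t_\xi,t_0]$.

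By the Perron–Frobenius theorem, the top singular value of $F$ is simple and has positive singular vectors. By (3), for a large fixed $U$, all entries of a given neuron $(a,b)$ have the same sign at time $Ut_\xi$, and size at least $\kappa\varepsilon$. This sign defines the corresponding entry of $w$. By symmetry, suppose it is positive.

Assume that all entries of the neuron are at least $\kappa\varepsilon$ at step $j$. The negative gradient of an entry of $a$ is an entry $D_j$ of $\hat F(\theta_j)b$, so $D_j\ge\kappa t^{k-1}|b|$. Since $\hat F=O(|\theta|^{k-1})$ is analytic and each step has size at most $\Lambda\eta$,
$$
|D_{j-l}-D_j|\le Cl\eta\big(t^{k-1}+t^{k-2}|b|\big)\le C(l\eta/\varepsilon)D_j .
$$
The entries of $b$ satisfy the same estimate. The velocity of each entry is therefore
$$
\big(1+O(\eta/\varepsilon)\big)\frac{D_j}{D_j+\xi}>0 .
$$
By induction, the entries increase until time $t_0$.

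Fix $\delta>0$. For $t\ge\delta$ we have $D_j/\xi\ge\kappa\delta^{k-1}\varepsilon/\xi\to\infty$, because $\xi\ll\varepsilon^2$. So the velocities tend to one uniformly on $[\delta,t_0]$. On $[0,\delta]$ the entries are at most $\Lambda\delta+o(1)$ in size. Let $\delta\to0$. ∎

#### A.4.3 Proof for Theorem 5

**A diagonal dataset.** Let the two tokens of sample $i$ be $0$ and $y_i\lambda_i^{1/3}e_i$. Then $\bar G$ has positive entries, and $\mathcal T(M)$ is a positive multiple of $\operatorname{diag}(\lambda_iM_i)$.

All $g_\alpha$ are nonzero polynomials, so Lemma 1 and Proposition 2 give a terminal vertex almost surely. As in Corollary 1, item 4, the columns of $W_V$ at this vertex are $\pm\mathbf 1$, level 1 is strict, and $M$ is a positive multiple of $\mathbf 1$. The drive is thus a positive multiple of $\operatorname{diag}(\lambda)$.

Each pair of entries $(a,b)=((W_Q)_{ij},(W_K)_{ij})$ solves
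$$
\dot a=\operatorname{sgn}(M_i(t)\,b),\qquad\dot b=\operatorname{sgn}(M_i(t)\,a).
$$
Its terminal signs agree, so the vertex is strict. Negating the initial value of this pair negates its solution and changes no other coordinate. By Gaussian symmetry, the terminal sign matrix of $W_Q$ is uniform.

**Nearby datasets.** Take generic datasets converging to the diagonal one. For almost every $\bar\theta$, the Arzelà–Ascoli theorem and uniqueness show that their sign flows converge locally uniformly to the diagonal flow.

By strictness, there is an open convex cone around the terminal vertex $s$ in which all nearby flows have velocity $s$. The diagonal flow enters this cone, so the nearby flows enter it and remain there. Their terminal vertices thus eventually equal $s$. By dominated convergence, the law of the terminal matrix is within $\delta$ of uniform for all generic data in some neighborhood. Theorem 2 gives item 1.

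**A positive drive.** Replace $e_i$ by $e_i+\gamma\mathbf 1$, with $\gamma>0$ small. The drive becomes a positive multiple of
$$
\sum_i\lambda_i(e_i+\gamma\mathbf 1)(e_i+\gamma\mathbf 1)^\top ,
$$
which has positive entries and is close to $\operatorname{diag}(\lambda)$. Both properties persist on an open set inside the neighborhood above, since $\operatorname{sgn}\bar G$, and hence $M$, stays constant. On this open set, Theorem 4 gives item 2. ∎
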